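# The Polyak Step Size at Singular Minima: Chaos and Exact Accelerated Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the local convergence rate of gradient descent with the Polyak step size for a class of singular minimizers, where the loss grows quadratically in some directions and at order $p\ge 4$ in the others. From a random nearby initialization, the best loss decays with exponent exactly $2p/(p-2)$. This doubles the exponent of the best previous guarantee and matches that of restarted Nesterov acceleration, although the method has no momentum. The result needs no convexity and holds in every dimension, provided that the Hessian has rank one, or that $p=4$ and its nonzero eigenvalues are equal. This includes fitting a Gaussian mixture with any number of components to a single Gaussian. The acceleration is produced by chaos: the step sizes follow a perturbed tent map, and its rare long steps make nearly all of the progress.

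## 1 Introduction

Over-specified models often have singular minimizers. The loss grows quadratically in some directions and only at fourth or higher order in the rest. The steep directions limit a constant step size, so progress in the flat directions is sublinear (Dwivedi et al., 2020; Xu et al., 2024).

When the minimal loss is known, a natural remedy is the step size of Polyak (1969), which grows as the landscape flattens. Ren et al. (2022) proved that it converges linearly when the loss is equally flat in all directions, and left open the case of mixed orders. Davis et al. (2024) observed that it slows down in that case and designed a different algorithm. For Polyak's method itself, the best guarantee is no better than the rate of a constant step (He et al., 2025). To our knowledge, the following questions are unanswered even for $f(x,y)=x^4+y^2$:

> *At what rate does the Polyak step size converge to a minimizer with both steep and flat directions?*
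>
> *Is this rate faster than that of a constant step size?*

The usual one-step inequalities cannot answer them. Such inequalities hold for every initialization, whereas we show that arbitrarily close initializations converge at different polynomial rates. An answer therefore requires control of the statistics of a deterministic chaotic trajectory over an infinite horizon.

We obtain this control when the steep directions share one curvature. Under fourth-order growth, the method typically needs $\Theta(\varepsilon^{-1/4})$ iterations to reach loss $\varepsilon$, against $\Theta(\varepsilon^{-1/2})$ for a constant step on $x^4+y^2$. So the method accelerates, but it does not converge linearly.

### 1.1 Main Contributions

- We prove matching upper and lower bounds of order $\varepsilon^{-(p-2)/(2p)}$, without logarithmic factors, on the number of iterations from a random local initialization.
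- We find the exact exponents of the distance to the minimizer, the best loss, and the recurring loss spikes.
- We show that a continuum of other rates occurs arbitrarily close to typical initializations. For $p=4$ these include the constant-step rate.
- We apply the results to over-specified Gaussian mixtures and to diagonal linear networks.

### 1.2 Related Work

**Polyak Step Size.** Hazan and Kakade (2019) showed that the method matches gradient descent on the standard convex classes. For smooth convex functions with growth of order $p$, He et al. (2025, Theorem 4.1) bound the best loss by $O(t^{-p/(p-2)})$. They also show that the worst-case orbit on a quadratic is unstable, without deriving a rate for the orbits that leave it. Under the same growth condition, restarted Nesterov acceleration attains $O(t^{-2p/(p-2)})$ (Roulet and d'Aspremont, 2017). Davis et al. (2024) obtain nearly linear convergence under fourth-order growth by inserting many constant steps between Polyak steps. Their hybrid is faster than the unmodified method studied here.

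**Chaos and Step Sizes.** The study of renormalized gradient iterations goes back to Akaike (1959). On quadratics, the Polyak step is a shortened line-search step in a suitable norm. Shortening is known to produce chaos and to speed up convergence (Pronzato et al., 2000, Chapter 7; van den Doel and Ascher, 2012). Acceleration can also be obtained by prescribing inverse step sizes with an arcsine distribution (Pronzato and Zhigljavsky, 2011; Altschuler and Parrilo, 2024).

Our proofs use two existing techniques. Liang and Montúfar (2025) reduce constant-step gradient descent for scalar factorization to a piecewise linear map on an invariant set, and compose inverse branches to construct initializations with a prescribed outcome. We use such compositions, and choose the branches at random to describe typical initializations. Our standard curves are a version of the standard pairs of Chernov and Dolgopyat (2009).

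## 2 Preliminaries

Let $f$ be $C^\infty$ near a minimizer in $\mathbb R^d$. We translate so that the minimizer is $0$ and $f(0)=0$. Gradient descent with the Polyak step size is

$$
z_{t+1}=\mathrm{PS}(z_t),\qquad \mathrm{PS}(z)=z-\frac{f(z)}{|\nabla f(z)|^2}\,\nabla f(z).
$$

Let $T_\varepsilon=\min\{t: f(z_t)\le\varepsilon\}$, and let $\mathcal B_r$ be the ball of radius $r$ about $0$. We write $a\asymp b$ when $a/b$ lies between two positive constants.

Split $z=(x,\tilde y)$ along the kernel and the range of $\nabla^2f(0)$. For small $x$, the function $f(x,\cdot)$ has a unique minimizer $\phi(x)$ near $0$, and $\phi$ is smooth. We call $h(x)=f(x,\phi(x))$ the *valley profile*.

**Assumption A.**

1. The Hessian $\nabla^2f(0)$ has rank $k$ with $1\le k<d$, and its nonzero eigenvalues are equal.
2. Near $0$, $h(x)\asymp|x|^p$ for an even integer $p\ge4$.
3. Either $p=4$ or $k=1$.

Condition 2 holds with $p=4$ whenever $f(z)\ge c|z|^4$ near $0$. Indeed, $h$ is nonnegative with zero Hessian, so its cubic Taylor term vanishes too. In the plane, Assumption A covers every isolated minimizer of an analytic function whose Hessian is singular and nonzero.

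## 3 Convergence at Singular Minima

Proofs for this section are in Appendix C.

### 3.1 Acceleration from Random Initialization

**Theorem 1.** *Under Assumption A there are $\alpha,C,r_0>0$, depending only on $f$, such that the following holds when $r\le r_0$ and $z_0$ is uniform in $\mathcal B_r$.*

- ***Iteration Complexity:** For all $M\ge1$ and $0<\varepsilon\le r^{2p}$, with probability at least $1-C/M-Cr^\alpha$,*
$$
M^{-1}\varepsilon^{-\frac{p-2}{2p}}\ \le\ T_\varepsilon\ \le\ M\varepsilon^{-\frac{p-2}{2p}}.
$$

- ***Asymptotic Rate:** With probability at least $1-Cr^\alpha$, as $t\to\infty$,*
$$
|z_t|=t^{-\frac{2}{p-2}+o(1)},\qquad \min_{j\le t}f(z_j)=t^{-\frac{2p}{p-2}+o(1)}.
$$

- ***Loss Spikes:** With probability at least $1-Cr^\alpha$,*
$$
\limsup_{t\to\infty}\frac{\log f(z_t)}{\log t}=-\frac4{p-2}.
$$

For comparison, take $f=|x|^p+y^2/2$. A stable constant step $\eta$ gives $x_{t+1}=x_t(1-\eta p|x_t|^{p-2})$, so from small $x_0\ne0$ it needs order $\varepsilon^{-(p-2)/p}$ iterations. The Polyak step needs the square root of this number. The only randomness is in $z_0$.

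The third statement shows that the best iterate must be kept. For $p=4$, the best loss is $t^{-4+o(1)}$, but the current loss returns to $t^{-2+o(1)}$ infinitely often.

### 3.2 Sensitivity of the Rate

**Theorem 2.** *In the setting of Theorem 1, the following holds with probability at least $1-Cr^\alpha$. For every $\beta\ge2/p$, every neighborhood of $z_0$ contains an initialization whose trajectory satisfies $|z_t'|=t^{-\beta+o(1)}$.*

For $p=4$ and $\beta=1/2$, the best loss is at least $t^{-2-o(1)}$. Hence the exponent of He et al. (2025) cannot be improved for all initializations, even on $x^4+y^2$.

## 4 Over-Specified Models and the Mechanism

### 4.1 Gaussian Mixtures and Diagonal Networks

Fix $m\ge2$ positive weights $a_i$ with sum one. Consider fitting the means $\mu=(\mu_1,\dots,\mu_m)$ of a mixture to a single Gaussian in $\mathbb R^k$:

$$
f(\mu)=\mathrm{KL}\Big(\mathcal N(0,I_k)\ \Big\|\ \sum_{i=1}^m a_i\,\mathcal N(\mu_i,I_k)\Big).
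$$

Constant-step gradient descent on this loss is the population gradient EM algorithm analyzed by Xu et al. (2024).

**Corollary 3.** *For every $k\ge1$, $m\ge2$ and choice of weights, Theorems 1 and 2 hold for this loss with $p=4$. In particular, with probability at least $1-Cr^\alpha$, the means converge at rate $t^{-1+o(1)}$ and the best loss at rate $t^{-4+o(1)}$.*

Next consider a diagonal linear network, $f(z)=(z\odot z-b)^\top\Sigma\,(z\odot z-b)$ with $\Sigma\succ0$. Let the target $b\ge0$ have a nonempty support $\mathcal I\subsetneq\{1,\dots,d\}$.

**Corollary 4.** *Suppose that $|\mathcal I|=1$, or that $\Sigma_{\mathcal I\mathcal I}=I$ and the nonzero entries of $b$ are equal. Then Theorems 1 and 2 hold at the minimizer $\sqrt b$ with $p=4$.*

### 4.2 Mechanism Behind the Acceleration

We describe the argument informally for $f=h(x)+y^2/2$ with scalar $y$. Put $s=|y|/\sqrt{2h}$ and $\sigma=|x|^{(p-2)/2}$. The step size is

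$$
\eta=\frac{1+s^2}{2(s^2+e)},\qquad e=\frac{|\nabla h|^2}{2h}\asymp\sigma^2 .
$$

While $s\gg\sigma$, the variable $x$ barely moves and $s\mapsto|s-1/s|/2$. Up to sign, this is Newton's iteration for $s^2+1=0$. The classical substitution $s=\cot\psi$ turns it into the tent map, which preserves the uniform law of $\psi$.

The event $s\lesssim\sigma$ should therefore occur once in about $1/\sigma$ iterations. When it does, the step size is of order $\sigma^{-2}$ and $|x|$ shrinks by a constant factor. A constant step needs $\sigma^{-2}$ iterations for the same progress.

The tent map approximation fails exactly at these long steps, where the dynamics has folds that could concentrate the distribution of $\psi$. We show that the probability lost at the folds while $|x|$ halves is at most a power of $|x|$. These losses are summable over the whole trajectory.

## 5 Conclusion

Under Assumption A, the Polyak step size typically converges with the accelerated exponent, and no faster. The gain comes from the frequency with which a chaotic orbit produces long steps.

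**Limitations.** The results are local and assume exact arithmetic, exact gradients and a known minimal value. The success probability tends to one as $r\to0$, but we do not prove that it equals one. Hessians with several distinct nonzero eigenvalues are not covered, nor are non-isolated minimizers. General overparametrized matrix factorization has both features.

**Future Directions.** It would be useful to extend the analysis to empirical losses down to their statistical radius, and to identify the limit law of the rescaled time $T_\varepsilon$.

## References

- H. Akaike (1959). On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method. *Ann. Inst. Statist. Math.* 11.
- J. Altschuler and P. Parrilo (2024). Acceleration by random stepsizes: hedging, equalization, and the arcsine stepsize schedule. arXiv:2412.05790.
- N. Chernov and D. Dolgopyat (2009). Brownian Brownian motion I. *Mem. Amer. Math. Soc.* 198.
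- D. Davis, D. Drusvyatskiy and L. Jiang (2024). Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth. Preprint.
- K. van den Doel and U. Ascher (2012). The chaotic nature of faster gradient descent methods. *J. Sci. Comput.* 51.
- R. Dwivedi, N. Ho, K. Khamaru, M. Wainwright, M. Jordan and B. Yu (2020). Singularity, misspecification and the convergence rate of EM. *Ann. Statist.* 48.
- E. Hazan and S. Kakade (2019). Revisiting the Polyak step size. arXiv:1905.00313.
- C. He, W. Gao, B. Jiang, M. Udell and S. Zhang (2025). New results on the Polyak stepsize: tight convergence analysis and universal function classes. arXiv:2512.06231.
- S. Liang and G. Montúfar (2025). Gradient descent with large step sizes: chaos and fractal convergence region. arXiv:2509.25351.
- B. Polyak (1969). Minimization of unsmooth functionals. *USSR Comput. Math. Math. Phys.* 9.
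- L. Pronzato, H. Wynn and A. Zhigljavsky (2000). *Dynamical Search.* Chapman & Hall/CRC.
- L. Pronzato and A. Zhigljavsky (2011). Gradient algorithms for quadratic optimization with fast convergence rates. *Comput. Optim. Appl.* 50.
- T. Ren, F. Cui, A. Atsidakou, S. Sanghavi and N. Ho (2022). Towards statistical and computational complexities of Polyak step size gradient descent. *AISTATS.*
- V. Roulet and A. d'Aspremont (2017). Sharpness, restart and acceleration. *NeurIPS.*
- W. Xu, M. Fazel and S. Du (2024). Toward global convergence of gradient EM for over-parameterized Gaussian mixture models. *NeurIPS.*

# Appendix

- Appendix A: Reduced dynamics
- Appendix B: Inverse branches
- Appendix C: Proofs for Section 3
- Appendix D: Proofs for Section 4

Throughout, $\rho$ is a small scale and

$$
\sigma=\rho^{(p-2)/2}\le\rho,\qquad K=\rho^{-\alpha}.
$$

The constants $c,C$ may change from line to line. An exponent in an expression $K^C$ never depends on $\alpha$. We fix $\alpha\in(0,1/4)$ so small that $K^C\rho\le\rho^{1/2}\le K^{-C}$ for each of the finitely many such exponents below. All lemmas concern sufficiently small $\rho$.

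## A Reduced dynamics

### A.1 Coordinates

Multiplying $f$ by a positive constant does not change $\mathrm{PS}$, so we take the nonzero Hessian eigenvalues to be $1$. Then $D\phi(0)=0$. By Taylor's formula,

$$
f=h(x)+\tfrac12(\tilde y-\phi(x))^\top H(z)(\tilde y-\phi(x)),
$$

with $H$ smooth, symmetric and $H(0)=I$. Put $y=H(z)^{1/2}(\tilde y-\phi(x))$ and $\zeta=(x,y)$. This defines a smooth chart $z=\Phi(\zeta)$ with $D\Phi(0)=I$, in which the loss is

$$
F(\zeta)=h(x)+\tfrac12|y|^2 .
$$

Let $G=(D\Phi^\top D\Phi)^{-1}$, so that $G(0)=I$. One iteration reads

$$
\zeta^+=\Phi^{-1}\big(\Phi(\zeta)+D\Phi(\zeta)v\big)=\zeta+v+Q(\zeta,v)[v,v],\qquad v=-\frac{F\,G\nabla F}{\nabla F^\top G\nabla F},\tag{1}
$$

where $Q$ is smooth.

By Assumption A, the leading Taylor term $q$ of $h$ is a positive definite form of degree $p$. Moreover, $\rho^{-p}h(\rho\,\cdot)=q+O(\rho)$ in $C^2$ on compact sets.

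In this appendix $\rho=|x|$. Define

$$
S=\frac{y}{\sqrt{2h(x)}},\qquad s=|S|=\cot\psi,\qquad \omega=\frac Ss,
$$

with $\psi\in(0,\pi/2)$. We use $(x,\omega,\psi)$ as coordinates. Note that

$$
F=h(1+s^2),\qquad \sqrt{2h}\asymp\rho\sigma,\qquad|\nabla h|\asymp\rho\sigma^2 .
$$

Let $\Lambda(\psi)=\min\{2\psi,\pi-2\psi\}$ be the tent map of $[0,\pi/2]$. Let $\Delta=\Delta(\psi)\asymp|\sin4\psi|$ be the distance from $\psi$ to $\{0,\pi/4,\pi/2\}$. We write $\varphi=O_1(a)$ if

$$
|\varphi|+\rho|\partial_x\varphi|+|\partial_\omega\varphi|+\Delta|\partial_\psi\varphi|\le Ca .
$$

Such bounds multiply. Each of $h$, $s$, $\sin2\psi$, $|\cos2\psi|$, and each fixed power of them, is $O_1$ of its own value. Also $\nabla h=O_1(\rho\sigma^2)$.

### A.2 One step of the method

**Lemma 5.** *Put $\lambda=\sigma(s+1/s)$ and $\mathcal E=\sigma^2/s^2+\rho\lambda(1+\lambda)$. Where $\mathcal E$ is sufficiently small,*

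$$
x^+=x+O_1(\rho\mathcal E),\qquad \sin(2\psi)\,S^+=\cos(2\psi)\,\omega+w(x,\omega)+O_1(\mathcal E),
$$

*with $w\perp\omega$ and $w=O_1(\sigma)$.*

*Proof.* Let $b=\nabla h/|y|$ and $\ell=F/|y|=\sqrt{2h}/\sin2\psi$. Then

$$
v=-\ell\,\frac{G(b,\omega)}{(b,\omega)^\top G(b,\omega)} .
$$

We have $b=O_1(\sigma/s)$ with $\sigma/s\le\lambda$. Both $y$ and $\ell$ are $O_1(\rho\lambda)$, and $G=I+O_1(\rho(1+\lambda))$. With $\Gamma(x)=G_{yy}(x,0)$, we also have $G_{yy}=\Gamma+O_1(\rho\lambda)$. The denominator is therefore $\omega^\top\Gamma\omega+O_1(\mathcal E)$, and

$$
v_x=O_1\big(\rho\lambda\,(\sigma/s+\rho(1+\lambda))\big)=O_1(\rho\mathcal E),\qquad
v_y=-\ell\Big(\frac{\Gamma\omega}{\omega^\top\Gamma\omega}+O_1(\mathcal E)\Big).
$$

Here we used $\lambda\sigma/s=\sigma^2+\sigma^2/s^2$ and $\sigma^2\le\rho\lambda$. The quadratic term in (1) is $O_1(\rho^2\lambda^2)$, which both error terms absorb.

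Set $w=\omega-\Gamma\omega/(\omega^\top\Gamma\omega)$. Then $w\perp\omega$ and $w=O_1(\rho)$. If $p=4$ then $\rho=\sigma$, and if $k=1$ then $w=0$. So $w=O_1(\sigma)$ in both cases.

Finally, $h(x^+)=h(x)(1+O_1(\mathcal E))$ and $s-1/\sin2\psi=\cot2\psi$. Dividing $y^+$ by $\sqrt{2h(x^+)}$ gives the formula for $S^+$. ∎

**Lemma 6 (Tent map approximation).**

*(a) Where $\delta=\sigma/\Delta$ is sufficiently small, with $E=\delta(\delta+\rho)$,*

$$
\psi^+=\Lambda(\psi)+O_1(\Delta E),\qquad x^+=x+O_1(\rho E),\qquad \omega^+=\operatorname{sgn}(\cos2\psi)\,\omega+O_1(\delta).
$$

*(b) Where $\sigma/K^2\le\psi\le\pi/6$,*

$$
\psi^+=2\psi\,(1+O_1(K^4\rho)),\qquad x^+=x+O_1(K^4\rho^2),\qquad\omega^+=\omega+O_1(K^4\rho).
$$

*Proof.* (a) Since $\lambda/|\cos2\psi|=4\sigma/|\sin4\psi|\le C\delta$, we have $\mathcal E/|\cos2\psi|\le CE$. Lemma 5 gives

$$
S^+=\cot(2\psi)\Big(\omega+\frac{w}{\cos2\psi}+O_1(E)\Big).
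$$

The middle term is $O_1(\delta)$ and is orthogonal to $\omega$, so the bracket has norm $1+O_1(E)$. This gives the formula for $\omega^+$, and also $\cot\psi^+=\cot\Lambda(\psi)\,(1+O_1(E))$. The formula for $\psi^+$ follows because $\sin2\Lambda(\psi)\asymp\Delta$.

(b) Here $\Delta\asymp\psi$, $\cos2\psi\ge1/2$ and $\lambda\le CK^2$. Hence $\mathcal E\le CK^4\rho$, and Lemma 5 gives the claim. ∎

## B Inverse branches

Consider the intervals

$$
J=[\tfrac\pi6,\tfrac\pi3]\ \subset\ J_1=[\tfrac\pi8,\tfrac{3\pi}8]\ \subset\ J_2=[\tfrac\pi{10},\tfrac{2\pi}5].
$$

Let $\Psi$ be uniform on $J$ and independent of all other random choices. We use the following terms.

- A *curve* is a $C^1$ map $\gamma(\psi)=(x(\psi),\omega(\psi),\psi)$ on a compact interval $I$. Its *slope* is $|x'|/|x|+|\omega'|$.
- A curve is *standard* if $I=J_1$ and its slope is at most $1$. Its *scale* is $|x(\pi/4)|$, which is comparable to $|x|$ along the whole curve.
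- The *reference law* of a standard curve is uniform on $J$. For other curves it is uniform on $I$.
- A *branch* of $\gamma$ is a $C^1$ embedding $g:J_1\to I$ together with a time $\tau\ge1$, such that $\mathrm{PS}^\tau\circ\gamma\circ g$ is a standard curve. The *orbits of the branch* are the segments $\zeta_0,\dots,\zeta_\tau$ starting in $\gamma(g(J_1))$.
- A *random branch* takes finitely many values. Its *defect* is the total variation distance between the law of $g(\Psi)$ and the reference law of $\gamma$.

We repeatedly use one elementary fact. If $\chi$ is within $a\le1/2$ of the identity in $C^1$, then the laws of $\chi(\Psi)$ and $\Psi$ are within $Ca$ in total variation.

### B.1 From a short curve to standard curves

**Lemma 7.** *Fix $B\ge1$, independent of $\alpha$. Let $\gamma$ be a curve on $I=[\psi_0,(1+\theta)\psi_0]$, where*

$$
K^{-B}\le\theta\le1,\qquad \sigma K^{-3/2}\le\psi_0\le\pi/24 .
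$$

*Suppose that $\rho/2\le|x|\le2\rho$ on $\gamma$ and that its slope is at most $K^B/\psi_0$. Then $\gamma$ has a random branch with defect $O(K^{-2})$ and $\tau=O(\log(1/\rho))$. For each of its values, $g'$ is constant up to a factor of $2$, and the orbits satisfy*

$$
|x_l-x_0|\le C\rho^{3/2},\qquad|y_l|\le C\max\{|y_0|,\rho\}.
$$

*Proof.* We first construct branches for the tent map. Choose $j\ge0$ with $2^j\psi_0\in(\pi/48,\pi/24]$, and the least $N$ with $2^N\ge K^{B+2}$. A lap of $\Lambda^{j+N}$ is an interval of length $2^{-j-N}\pi/2$ that it maps affinely onto $[0,\pi/2]$. The laps contained in $I$ cover all but a fraction $O(K^{-2})$ of $I$.

The interval $(0,\pi/2)$ is tiled by $2^{-i}J$ for $i\ge0$ and $\pi/2-2^{-i}J$ for $i\ge1$. Each tile is mapped affinely onto $J$ by $\Lambda^i$. Pull back the tiles with $i\le N$ to each lap. This tiles all but a fraction $O(K^{-2})$ of $I$ by intervals $g_0(J)$. Here $g_0:[0,\pi/2]\to I$ is affine, $\Lambda^\tau\circ g_0$ is the identity, and $\tau=j+N+i$.

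Consider a tent orbit starting in $g_0(J_2)$. Up to time $j$ it lies in $[\psi_0,\pi/12]$. At times $j\le l<\tau$ it satisfies $\Delta\ge c2^{-2N}\ge K^{-C}$. This is because $\Lambda$ is $2$-Lipschitz and maps $\{0,\pi/4,\pi/2\}$ into $\{0,\pi/2\}$, while the orbit ends in $J_2$.

We now compare with the true dynamics.

- By Lemma 6(b), in the variables $(x/\rho,\omega,\log\psi)$, each of the first $j=O(\log(1/\rho))$ steps is within $O(K^4\rho)$ in $C^1$ of a translation.
- By Lemma 6(a), each remaining step is within $O(K^C\rho)$ in $C^1$ of $(x/\rho,\omega,\psi)\mapsto(x/\rho,\pm\omega,\Lambda(\psi))$. These steps amplify errors by at most $3^{2N}\le K^C$.

By induction on the step, the true orbit stays where these estimates apply. Hence $\mathrm{PS}^\tau\circ\gamma\circ g_0$ is within $O(\rho^{1/2})$ in $C^1(J_2)$ of

$$
\psi\mapsto\big(x(g_0(\psi))/\rho,\ \pm\omega(g_0(\psi)),\ \psi\big).
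$$

The latter has slope at most $K^B2^{-\tau}/\psi_0=O(K^{-2})$. Reparametrizing the true image by its last coordinate gives a branch $g=g_0\circ\chi$, with $\chi$ within $O(\rho^{1/2})$ of the identity in $C^1(J_1)$.

Choose a tile with probability proportional to its length. The defect is $O(K^{-2}+\rho^{1/2})=O(K^{-2})$. The same comparison bounds $x_l-x_0$. The bound on $y_l$ follows from $|y|\asymp\rho\sigma\cot\psi$. ∎

### B.2 From a standard curve to standard curves

**Lemma 8.** *Every standard curve $\gamma$ of small scale $\rho$ has a random branch with the following properties.*

1. *Its defect is $O(\sigma/K)$. Moreover $|g'|\le1/2$, $\tau=O(\log(1/\rho))$ and $\mathbb E\tau\le C$.*
2. *All its orbits satisfy $|x_l|\asymp\rho$ and $|y_l|\le C\rho$.*
3. *For the orbit starting at $\gamma(g(\Psi))$, we have $\log(|x_0|/|x_\tau|)=D+Z$, where $0\le D\le C$, $\mathbb ED\asymp\sigma$ and $\mathbb E|Z|=O(\sigma/K)$.*
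4. *One of its values is a **slow branch**, with $\tau=2$ and $|x_\tau-x_0|\le C\rho^2\sigma$ on its orbits. With probability at least $c\sigma$ it is a **fast branch**, with $|x_\tau|\le(1-c)|x_0|$ and $F(\zeta_2)\ge c\rho^2$ on its orbits.*

*Proof.* **Step 1: away from the turning point.** Let $i_0$ be the largest integer with $2^{-i_0}\ge K\sigma$. For $2\le i\le i_0$ and either sign, put

$$
g_0(t)=\pi/4\pm2^{-i}t .
$$

The tent orbit of $g_0(t)$ continues with $\pi/2-2^{1-i}t$, and then equals $2^{l-i}t$ at times $2\le l\le i$. For $t\in J_2$ it has $\Delta\asymp2^{l-i}$ at all times $l<i$. Also $g_0(J_2)\subset J_1$. The intervals $g_0(J)$ tile $J$, apart from a central interval of length $\asymp K\sigma$.

At time $l$, rescale the angle by writing $\psi_l=\Lambda^l(g_0(t_l))$. Put $\delta_l=2^{i-l}\sigma$ and $E_l=\delta_l(\delta_l+\rho)$. By Lemma 6(a), in the variables $(x/\rho,\omega,t_l)$ and up to the sign of $\omega$, step $l$ is the identity plus a perturbation. The perturbation has $C^1$ size $O(E_l)$ in the first and third components and $O(\delta_l)$ in the second.

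We have $\sum_l\delta_l\le2/K$ and $\sum_lE_l\le2E_0$. So derivatives along the curve stay bounded, and

$$
\|t_i-t\|_{C^1(J_2)}=O(E_0),\qquad|x_l-x_0|=O(\rho E_0).
$$

The image curve has slope at most $2^{-i}+O(1/K)\le1$. Thus $g=g_0\circ t_i^{-1}$ is a branch with $\tau=i$ and $|g'|\le1/2$. On its orbits, $|y_l|\le C\rho\sigma2^i\le C\rho$.

Give this branch probability $2^{-i}$, and set $D=0$ on it. The total contribution of these branches to the defect and to $\mathbb E|Z|$ is at most

$$
C\sum_{i\le i_0}2^{-i}\big(4^i\sigma^2+2^i\sigma\rho\big)\le C(\sigma/K+i_0\rho\sigma)=O(\sigma/K).
$$

Either branch with $i=2$ is slow.

**Step 2: the long step.** Parametrize the central interval by $\psi=\pi/4-\sigma u/2$, where $|u|\le U$ and $U\asymp K$. Define

$$
\xi=\frac{x(\pi/4)}\rho,\quad\omega_*=\omega(\pi/4),\quad w_*=\frac{w(\rho\xi,\omega_*)}\sigma,\quad q_0=q(\xi),\quad q_1=\nabla q(\xi).
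$$

Then $|w_*|\le C$, $w_*\perp\omega_*$ and $q_0\asymp|q_1|\asymp1$.

Write $\approx$ for equality up to $O(K^C\rho)$ in $C^1$, as functions of $u$ on $1/K\le|u|\le U$. In this range $\mathcal E\asymp\rho\sigma$ and $\Delta=\sigma|u|/2$, so an $O_1(a)$ term has $u$-derivative $O(Ka)$. Lemma 5 gives

$$
x_1/\rho\approx\xi,\qquad S_1/\sigma\approx u\omega_*+w_* .
$$

It follows that

$$
\frac{F(\zeta_1)}{\rho^2\sigma^2}\approx q_0,\qquad\frac{\nabla F(\zeta_1)}{\rho\sigma^2}\approx\big(q_1,\ \sqrt{2q_0}\,(u\omega_*+w_*)\big).
$$

Put $A(u)=|q_1|^2+2q_0(u^2+|w_*|^2)\asymp1+u^2$. Substituting into (1),

$$
\frac{x_2}\rho\approx X(u):=\xi-\frac{q_0q_1}{A},\qquad
\frac{y_2}\rho\approx Y(u):=-\frac{q_0\sqrt{2q_0}\,(u\omega_*+w_*)}{A}.
$$

Euler's identity $\langle q_1,\xi\rangle=pq_0$ gives

$$
|X|\ge1-\frac{q_0}{|q_1|}\ge\frac34,\qquad
1-|X|^2=\frac{q_0^2}{A}\Big(2p-\frac{|q_1|^2}{A}\Big)\asymp\frac1{1+u^2}.\tag{2}
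$$

Also $c/K\le|Y|\le C$. Since $\tan\psi_2=\sqrt{2h(x_2)}/|y_2|$, we obtain

$$
\log(\psi_2/\sigma)\approx\log R(u),\qquad R=\frac{\sqrt{2q(X)}}{|Y|}\in[c,CK].\tag{3}
$$

**Step 3: removing the folds.** We have $R^2=P_1/P_2$, where

$$
P_1=q(A\xi-q_0q_1),\qquad P_2=q_0^3A^{p-2}(u^2+|w_*|^2).
$$

These are polynomials in $u$ of degrees $2p$ and $2p-2$. Their coefficients are bounded and their leading coefficients are $\asymp1$. Hence $P_3=P_1'P_2-P_1P_2'$ has degree $4p-3$ and leading coefficient $\asymp1$.

Discard every $u$ within $1/K$ of zero or of a complex root of $P_3$. This removes length $O(1/K)$ and leaves boundedly many intervals. On them, factoring $P_3$ gives

$$
|(\log R)'|=\frac{|P_3|}{2P_1P_2}\ge K^{-8p}.
$$

The first two derivatives of $\log R$ are at most $K^C$ there.

Cut these intervals into pieces of length $K^{-B_1}$ and discard the leftovers, where $B_1$ is a large constant depending only on $p$. By (3), on each piece $d\psi_2/du$ is nonzero and constant up to a factor $1+O(K^{-2})$. The $u$-derivatives of $x_2/\rho$ and $\omega_2$ are at most $K^C$. So the image of a piece after two steps satisfies the hypotheses of Lemma 7, with $B$ depending only on $p$.

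Compose the random branch of Lemma 7 with the inverse of $\psi\mapsto\psi_2$. Give each piece its probability under the uniform law on $J$. The resulting branches have derivative $O(\sigma)$ and time $O(\log(1/\rho))$, and they satisfy property 2. Assign the discarded probability, which is $O(\sigma/K)$, to a slow branch.

**Step 4: collecting the estimates.** The central pieces have total probability $O(K\sigma)$. They add $O(K\sigma\cdot K^{-2})$ to the defect and $O(K\sigma\log(1/\rho))$ to $\mathbb E\tau$. Together with Step 1, this proves property 1.

On the central pieces set $D=-\log|X(u)|$. By (2), $\mathbb ED$ is comparable to $\sigma\int du/(1+u^2)$ over the retained set, hence to $\sigma$. On these pieces $Z=O(\rho^{1/2})$, which adds $O(K\sigma\rho^{1/2})=O(\sigma/K)$ to $\mathbb E|Z|$. This proves property 3.

The pieces inside $1\le u\le2$ have total probability $\asymp\sigma$. On them $|X|\le1-c$ and $|Y|\ge c$, so their branches are fast. ∎

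## C Proofs for Section 3

### C.1 Preliminary results

For a standard curve $\gamma$ and a real number $a$, put $V_a(\gamma)=\mathbb E|x(\Psi)|^a\asymp\rho^a$.

**Lemma 9 (Drift).** *Fix $a\ne0$. Let $\gamma$ be a standard curve of sufficiently small scale $\rho$, and let $\gamma'=\mathrm{PS}^\tau\circ\gamma\circ g$ be the random curve from Lemma 8. Then*

$$
\operatorname{sgn}(a)\big(V_a(\gamma)-\mathbb EV_a(\gamma')\big)\asymp\rho^a\sigma .
$$

*Proof.* For the orbit starting at $\gamma(g(\Psi))$, we have $\mathbb E|x_\tau|^a=\mathbb EV_a(\gamma')$. The defect bound gives $\mathbb E|x_0|^a=V_a(\gamma)+O(\rho^a\sigma/K)$. By properties 2 and 3,

$$
|x_0|^a-|x_\tau|^a=|x_0|^a(1-e^{-aD})+O(\rho^a|Z|).
$$

The first term has the sign of $a$ and size $\asymp\rho^aD$. Take expectations and use that $K$ is large. ∎

We use two exponents: $W=V_\alpha\asymp1/K$ and $V=V_{-(p-2)/2}\asymp1/\sigma$. Fix $\bar\rho$ such that Lemmas 8 and 9 apply to both at all scales up to $\bar\rho$.

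Start from a standard curve $\gamma_0$ of scale $\rho_0\le\bar\rho$ and apply Lemma 8 repeatedly. This gives a Markov chain of curves $\gamma_n$, with scales $\rho_n$, branches $(g_n,\tau_n)$ and times $t_n=\tau_1+\dots+\tau_n$. Freeze the chain at the first index $\nu$ with $\rho_\nu>\bar\rho$.

Write $W_n=W(\gamma_n)$ and $V_n=V(\gamma_n)$, and let $\mathbb E_n$ denote expectation given the first $n$ branches. For $n<\nu$,

$$
\mathbb E_nW_{n+1}\le W_n-c\,\sigma_n\rho_n^\alpha,\qquad c\le\mathbb E_nV_{n+1}-V_n\le C,\qquad V_{n+1}\asymp V_n.\tag{4}
$$

The next lemma shows that this chain describes the deterministic orbit of an almost uniform point.

**Lemma 10 (Transfer).** *The points $\Psi_n=g_1\circ\dots\circ g_{n\wedge\nu}(\Psi)$ converge to a limit $\Psi_\infty$. Its law is within $C\rho_0^\alpha$ of the uniform law on $J$ in total variation, and $\mathbb P(\nu<\infty)\le C\rho_0^\alpha$. On $\{\nu=\infty\}$, the orbit of $\gamma_0(\Psi_\infty)$ satisfies, for all $n$ and $t_n\le t\le t_{n+1}$,*

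$$
|z_t|\asymp\rho_n,\qquad c\rho_n^p\le f(z_t)\le C\rho_n^2,\qquad f(z_{t_n})\asymp\rho_n^p.\tag{5}
$$

*Proof.* By (4), $W_n$ is a nonnegative supermartingale. The maximal inequality bounds $\mathbb P(\nu<\infty)$, and summing (4) gives

$$
\mathbb E\sum_{n<\nu}\sigma_n\rho_n^\alpha\le C\rho_0^\alpha .
$$

Condition on the first $n$ branches, with $n<\nu$. The laws of $g_{n+1}(\Psi)$ and $\Psi$ differ by at most $C\sigma_n\rho_n^\alpha$. Applying $g_1\circ\dots\circ g_n$ cannot increase total variation. Summing over $n$, every $\Psi_n$ has law within $C\rho_0^\alpha$ of uniform.

Each $g_n$ maps $J_1$ into itself with $|g_n'|\le1/2$, so $\Psi_n$ converges. The bound passes to the limit because total variation is lower semicontinuous under weak convergence.

If $\nu=\infty$, then $\Psi_\infty\in g_1\circ\dots\circ g_n(J_1)$ for every $n$. Its orbit therefore lies on $\gamma_n$ at time $t_n$ and then follows an orbit of the branch $g_{n+1}$. Property 2 of Lemma 8, together with $s\asymp1$ on $J_1$, gives (5). ∎

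**Lemma 11 (Hitting times).** *For $L\ge V_0$ let $N_L=\min\{n:V_n\ge L\}$, with $t_{N_L}=\infty$ if there is no such $n$. For $M\ge1$,*

$$
\mathbb P(\nu=\infty,\ t_{N_L}>ML)\le\frac CM,\qquad\mathbb P(t_{N_L}\le L/M)\le\frac{V_0}L+\frac CM .
$$

*Proof.* Up to time $N_L$ we have $V_n\le CL$. Optional stopping with the lower drift bound in (4) gives $\mathbb E(N_L\wedge\nu)\le CL$. Since $\mathbb E_n\tau_{n+1}\le C$, also $\mathbb E\,t_{N_L\wedge\nu}\le CL$. Markov's inequality gives the first claim.

The upper drift bound gives $L\,\mathbb P(N_L\le n)\le\mathbb EV_{n\wedge N_L}\le V_0+Cn$. The second claim follows because $t_{N_L}\ge N_L$. ∎

### C.2 Proof of Theorem 1

**Reduction to a standard curve.** Since $D\Phi=I+O(r)$ on $\mathcal B_{2r}$, the law of $\zeta_0$ is within $O(r)$ of the uniform law on $\mathcal B_r$. We work with the latter. Outside an event of probability $O(r^\alpha)$, both $|x|$ and $|y|$ are at least $r^{1+\alpha}$.

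Condition on $x$ and $\omega$, and put $\rho=|x|$. Then $K\ge r^{-\alpha}$, so $|y|/\rho\in[1/K,K]$ and $\psi\in[c\sigma/K,CK\sigma]$. The conditional density of $\psi$ on its range is proportional to $\cot^{k-1}\psi/\sin^2\psi$.

Starting from the left endpoint, cut this range into intervals $[\psi_0,(1+1/K)\psi_0]$. The leftover lies in $\{|y|\le2r^{1+\alpha}\}$, which has probability $O(r^\alpha)$. On each interval the density is constant up to a factor $1+O(1/K)$, and Lemma 7 applies to the corresponding curve of slope zero.

Thus, up to total variation $O(r^\alpha)$, the orbit arrives after $O(\log(1/r))$ steps on a standard curve, distributed by its reference law. This curve has scale $\rho_0\in[cr^{1+\alpha},Cr]$, and $f\ge cr^{p(1+\alpha)}$ until the orbit arrives.

Each assertion of the theorem is a Borel property of the initial point. By Fubini's theorem and Lemma 10, it suffices to verify it for the orbit of $\gamma_0(\Psi_\infty)$ on $\{\nu=\infty\}$, at a further cost of $O(r^\alpha)$ in probability.

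**Iteration complexity.** Let $L=\varepsilon^{-(p-2)/(2p)}$. Since $\varepsilon\le r^{2p}$, the initial $O(\log(1/r))$ steps do not reach loss $\varepsilon$, and their number is at most $L$. Also $V_0/L\le Cr^{1-\alpha}\le Cr^\alpha$. Counting time from the arrival on $\gamma_0$, (5) gives

$$
t_{N_{cL}}\le T_\varepsilon\le t_{N_{CL}} .
$$

Lemma 11 proves the claim.

**Asymptotic rate.** Apply Lemma 11 with $L=2^j$ and $M=j^2$. By the Borel–Cantelli lemma, almost surely on $\{\nu=\infty\}$,

$$
t_{N_{2^j}}=2^{j(1+o(1))}.
$$

We must also rule out a later increase of the scale. By the maximal inequality, the probability that $W_n$ exceeds $j^2W_{N_{2^j}}$ at some $n\ge N_{2^j}$ is at most $j^{-2}$. Almost surely this happens for only finitely many $j$. Hence

$$
2^{j(1-o(1))}\le V_n<2^{j+1}\qquad\text{for }N_{2^j}\le n<N_{2^{j+1}} .
$$

So $V_n=t^{1+o(1)}$ for $t_n\le t\le t_{n+1}$. Since $V_n\asymp\rho_n^{-(p-2)/2}$, both rates follow from (5).

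**Loss spikes.** The upper bound follows from $f(z)\le C|z|^2$.

For the lower bound, (4) gives $\mathbb E_nV_{n+1}\le(1+C\sigma_n)V_n$. So $V_n/\prod_{j<n}(1+C\sigma_j)$ is a nonnegative supermartingale, and it is almost surely bounded. Since $V_n\to\infty$ on $\{\nu=\infty\}$, we must have $\sum_n\sigma_n=\infty$ there.

The branch $g_{n+1}$ is fast with conditional probability at least $c\sigma_n$. By Lévy's conditional Borel–Cantelli lemma, infinitely many branches are fast. For each of them, at $t=t_n+2$,

$$
f(z_t)\ge c\rho_n^2=t^{-\frac4{p-2}+o(1)}.\qquad∎
$$

### C.3 Proof of Theorem 2

The initial points with the asserted property form a closed set. By the reduction in C.2, it suffices to approximate $\Psi_\infty$ when $\nu=\infty$ and $\rho_n\to0$.

Fix $\beta\ge2/p$ and a large $n$. Keep $g_1,\dots,g_n$ and choose all later branches in cycles. A cycle that starts on a curve of scale $\rho$ consists of

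$$
\Big\lceil\frac{\rho^{-1/\beta}}{\log(1/\rho)}\Big\rceil
$$

slow branches followed by one fast branch.

Each slow branch changes $\log|x|$ by $O(\rho\sigma)=O(\rho^{p/2})$. Since $1/\beta\le p/2$, the slow branches of one cycle change it by $o(1)$ in total. Each cycle therefore multiplies $|x|$ by a factor in $[c,1-c]$. In particular, the scales stay below $\bar\rho$ and the construction continues forever.

A cycle lasts $\rho^{-1/\beta+o(1)}$ steps, and $|z_t|\asymp\rho$ throughout it. The scales decrease geometrically, so the time elapsed during this cycle is also $t=\rho^{-1/\beta+o(1)}$. Thus $|z_t|=t^{-\beta+o(1)}$.

The nested images of $J_1$ under the chosen branches meet in a point that has this orbit. That point is within $2^{-n}$ of $\Psi_\infty$. Letting $n\to\infty$ proves the theorem. ∎

## D Proofs for Section 4

*Proof of Corollary 3.* With $\xi\sim\mathcal N(0,I_k)$,

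$$
f(\mu)=-\mathbb E\log\sum_ia_i\exp\big(\langle\mu_i,\xi\rangle-|\mu_i|^2/2\big).
$$

All $\mu$-derivatives of the integrand are locally bounded by polynomials in $|\xi|$, so $f$ is smooth. Its second-order term at $0$ is $\frac12|\sum_ia_i\mu_i|^2$. The Hessian is therefore $aa^\top\otimes I_k$, which has rank $k<mk$ and the single nonzero eigenvalue $|a|^2$.

For the growth condition, use the test function $\frac1k\sum_j\cos\xi_j$, which is bounded by $1$. For small $\mu$, its expectations under the two distributions differ by

$$
\frac{e^{-1/2}}k\sum_{i,j}a_i(1-\cos\mu_{ij})\ge c|\mu|^2 .
$$

Pinsker's inequality gives $f(\mu)\ge c|\mu|^4$. So Assumption A holds with $p=4$. ∎

*Proof of Corollary 4.* The Hessian at $\sqrt b$ is $8\operatorname{diag}(\sqrt b)\,\Sigma\operatorname{diag}(\sqrt b)$. It has rank $|\mathcal I|<d$, and under either hypothesis its nonzero eigenvalues are equal. Near $\sqrt b$,

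$$
f(z)\ge c\,|z\odot z-b|^2\ge c\,|z-\sqrt b|^4 .
$$

So Assumption A holds with $p=4$. ∎
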